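# Iterative Refinement of Performative Control Converges for Most Confidence Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise in a system depends on the control, one can alternate between estimating confidence balls for the noise and solving a robust control problem over those balls. Zhang, Ratliff and Dong proved convergence of this iteration assuming that the worst-case noises for different balls point in the same direction. We show that without this alignment, convergence depends on how the failure probability $p$ is divided among the $T$ time steps. With the usual equal split, there are linear-quadratic systems with arbitrarily weak decision dependence on which the iteration oscillates for every $p$. If the split is perturbed at random, once, the same iteration converges linearly from every starting point to a unique stable control, except with probability $O(T^2\epsilon^2)$. Here $\epsilon$ is the sensitivity of the noise quantiles to the control. The bound is dimension-free, allows nonsmooth losses, and is optimal in both $T$ and $\epsilon$. We also prove a finite-sample version.

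## I. Introduction

Robust control needs a set that contains the disturbance. If the disturbance depends on the control, a set calibrated under one control may be wrong for the next. Zhang, Ratliff and Dong [1] address this with *iterative refinement of performative control* (IRPC). Each round calibrates a ball of confidence $1-p/T$ at every time step, and then minimizes the worst-case loss over these balls.

Their convergence theorems assume *alignment*: for each control, the direction of a worst-case noise trajectory stays the same when the balls change. This is restrictive. Even for a loss that is linear in the noise, it generally forces the $T$ radii to keep fixed ratios. We therefore ask: without alignment, for which confidence levels does the iteration converge?

The equal split $p/T$ can be a degenerate choice for all $p$ at once (Theorem 2). Our main result is that degenerate choices are rare. For randomly perturbed levels, global linear convergence fails with probability $O(\kappa^2)$, where $\kappa$ is an explicit constant proportional to the sensitivity of the noise (Theorem 3). When the parameters are the same at each time step, this is optimal up to a universal factor for every horizon (Theorem 4). The perturbation only enlarges the balls, so their coverage guarantee is preserved.

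Convergence proofs for such iterations usually follow the contraction argument of performative prediction [2]. Recent conformal control schemes [3], [4] assume that the planner is Lipschitz in the calibrated radius. They also certify safety during the transient, which we do not study. The analyses of decision-dependent constraints in [5], [6] require the best response to be a contraction, and [7] studies conformal coverage at equilibrium on both sides of a sensitivity threshold. In our setting, strong convexity and smoothness of the loss do not bound the Lipschitz constant of the planner. Farina and Perdomo [8] avoid contraction by finding stable *mixtures* of decisions, whereas we obtain a single control.

The idea that random perturbations remove degeneracy is classical. It underlies the isolation lemma [9], its smoothed-analysis version [10], and generic nondegeneracy in convex optimization [11]. Measure estimates for points where a function cannot be touched by a paraboloid are standard in elliptic theory [12]. These results describe a point or parameter that is drawn directly. We need regularity at an *equilibrium*, which is determined by the very map whose regularity is in question. The main new step is a comparison of two equilibria, each taken at the largest scale where contraction fails. We also use the standard calculus of approximate subgradients [13], and the observation that contraction toward one fixed point is enough for convergence (see, e.g., [14]).

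## II. Problem Statement

Consider the system
$$x(t+1)=\hat f(t,x(t),u(t))+w(t),\qquad t=0,\dots,T-1,$$
with known $\hat f$ and fixed $x(0)$. The open-loop control $u$ lies in a compact convex set $U$. The law of the noise trajectory $w$ depends on $u$ in an unknown way. We assume neither independence across time nor a Markov structure. Let $L(w,u)$ be the cost of the resulting trajectory, and let $|\cdot|$ be the Euclidean norm.

For a vector of radii $r$, define
$$C(r)=\{w:|w(t)|\le r_t\ \text{for all }t\},$$
$$g(r,v)=\max_{w\in C(r)}L(w,v),\qquad \pi(r)=\arg\min_{v\in U}g(r,v).$$
The quantile of the noise at failure level $q$ is
$$Q_t(u,q)=\inf\{y:\mathbb P_u(|w(t)|\le y)\ge 1-q\}.$$
Suppose that $r_t\ge Q_t(u,p/T)$ for all $t$. By the union bound, $L(w,u)\le g(r,u)$ with probability at least $1-p$ when $u$ is applied.

The ideal iteration of [1] sets $r_t=Q_t(u_i,p/T)$ and $u_{i+1}=\pi(r)$. We study how its convergence depends on the levels at which the radii are calibrated.

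## III. Methods

### A. Confidence Set Construction

Draw a seed $s$ uniformly from $[0,1]^T$, once, before the iteration starts. We consider two rules for the radii $\rho(u,s)=(\rho_t(u,s_t))_t$.

1. **Random split.** For a fixed $\eta\in(0,1/2]$, let
$$\rho_t(u,s_t)=Q_t(u,q_t),\qquad q_t=(1-\eta s_t)\,p/T.$$
2. **Random margins.** For fixed $\sigma_t>0$, let
$$\rho_t(u,s_t)=Q_t(u,p/T)+\sigma_ts_t.$$

Both rules give coverage at least $1-p$ for every seed. The seed $s=0$ recovers [1].

### B. Ideal and Empirical Iterative Refinement

The ideal iteration, I-IRPC, is
$$u_{i+1}=\mathcal A_s(u_i),\qquad \mathcal A_s(u):=\pi(\rho(u,s)).$$

We analyze the empirical iteration, E-IRPC, under the random split. Its $i$th round has three steps.

1. Sample $N_i$ independent trajectories under $u_i$.
2. Let $\hat r_t$ be the $\lceil(N_i+1)(1-q_t)\rceil$-th smallest observed value of $|w(t)|$, truncated at the bound $R_t$ introduced below.
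3. Set $u_{i+1}=\pi(\hat r)$.

**Definition 1 (Stable and optimal controls [1]).** Given $s$, a *performatively stable control* $u_{PS}$ is a fixed point of $\mathcal A_s$. A *performatively optimal control* $u_{PO}$ minimizes $H_s(u):=g(\rho(u,s),u)$ over $U$.

## IV. Main Results

We first show that stable controls exist and that the equal split can fail to find them. We then prove convergence for most seeds, with a matching lower bound. Finally, we treat optimality and finite samples.

### A. Preliminaries

Fix a box $\mathcal R=\prod_t[0,R_t]$ containing all values of $\rho$, and write $R=(R_t)_t$. The following assumptions hold throughout.

**Assumption 1 (Convexity).** For some $\lambda>0$ and $\gamma\ge0$, the function $L(w,u)-\frac\lambda2|u|^2+\frac\gamma2|w|^2$ is continuous and jointly convex on $C(R)\times U$.

**Assumption 2 (Lipschitz continuity in $w$).** On $C(R)\times U$,
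$$|L(w,u)-L(w',u)|\le\sum_tL_t|w(t)-w'(t)|.$$

**Assumption 3 (Lipschitz continuity of the radii).** For every $y\in[0,1]$, the function $\rho_t(\cdot,y)$ is $\epsilon_t$-Lipschitz, where $\epsilon_t>0$.

**Assumption 4 (Spread).** There are $\sigma_t>0$ such that $\rho_t(u,y')-\rho_t(u,y)\ge\sigma_t(y'-y)$ for all $u$ and all $0\le y\le y'\le1$.

Assumption 1 holds with $\gamma=0$ for linear dynamics with convex state costs and $\lambda$-strongly convex input costs, smooth or not. It also covers the smooth setting of [1]. Indeed, suppose that $L$ is $\lambda_0$-strongly convex in $u$ and that its gradient is $\beta$-Lipschitz in $w$. Its first-order Taylor remainder is then at least
$$\tfrac{\lambda_0}2|\Delta u|^2-\beta|\Delta u||\Delta w|-\tfrac\beta2|\Delta w|^2.$$
Young's inequality gives Assumption 1 with $\lambda=\lambda_0/2$ and $\gamma=\beta+2\beta^2/\lambda_0$.

Assumption 4 is automatic for random margins. For the random split, suppose that $|w(t)|$ has a density, with hazard rate at most $h_t$ between $\rho_t(u,0)$ and $\rho_t(u,1)$. Then we can take $\sigma_t=\eta/h_t$, because
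$$h_t\big(\rho_t(u,y')-\rho_t(u,y)\big)\ge\log\frac{1-\eta y}{1-\eta y'}\ge\eta(y'-y).$$

We write $e_t$ for the coordinate vectors, and set
$$\Lambda_t=L_t+\gamma R_t,\qquad \|r\|=\max_t\frac{|r_t|}{\epsilon_t},\qquad \kappa=\sum_{t=0}^{T-1}\epsilon_t\sqrt{\frac{\Lambda_t}{\lambda\sigma_t}}.$$
Assumption 3 says that $\|\rho(u,s)-\rho(u',s)\|\le|u-u'|$.

Our analysis uses a convex value function. Let $G(r,v)=g(r,v)+\frac\gamma2|r|^2$ on $\mathcal R\times U$. Substituting $w(t)=r_tz_t$ shows that $G(r,v)-\frac\lambda2|v|^2$ is the maximum, over $|z_t|\le1$, of
$$\Big[L(w,v)-\tfrac\lambda2|v|^2+\tfrac\gamma2|w|^2\Big]+\tfrac\gamma2\sum_t(1-|z_t|^2)r_t^2.$$
It is therefore continuous and jointly convex in $(r,v)$. In particular, $\pi(r)$ is well defined. Moreover, $G$ is nondecreasing and $\Lambda_t$-Lipschitz in $r_t$.

For $y\in\mathbb R^T$, define
$$V(y)=\min_{r\in\mathcal R,\,v\in U}\Big\{G(r,v)+\sum_t\Lambda_t(y_t-r_t)^+\Big\}.$$
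This function is convex, and it is nondecreasing and $\Lambda_t$-Lipschitz in $y_t$. For $y\in\mathcal R$, the choice $r=y$ is optimal, so $V(y)=G(y,\pi(y))$.

For $\tau\ge0$, the approximate subdifferential of $V$ is
$$\partial_\tau V(r)=\{\zeta:V(y)\ge V(r)+\langle\zeta,y-r\rangle-\tau\ \text{ for all }y\in\mathbb R^T\}.$$
It is nonempty, closed and convex. Letting $y_t\to\pm\infty$ shows that it lies in $\prod_t[0,\Lambda_t]$.

**Lemma 1 (Two-point inequality).** *Let $r,r'\in\mathcal R$, $\zeta\in\partial_\tau V(r)$ and $\zeta'\in\partial_{\tau'}V(r')$. Put*
$$B=\langle\zeta'-\zeta,r'-r\rangle+2(\tau+\tau').$$
*Then $B\ge\tau+\tau'$, both $\zeta$ and $\zeta'$ belong to $\partial_BV(r)$, and*
$$|\pi(r)-\pi(r')|\le\sqrt{2B/\lambda}.$$

*Proof.* Add the inequality for $\zeta$ at $y=r'$ to the inequality for $\zeta'$ at $y=r$. This gives $B\ge\tau+\tau'$, and hence $\zeta\in\partial_BV(r)$. Next, for every $y$,
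$$\begin{aligned}V(y)&\ge V(r')+\langle\zeta',y-r'\rangle-\tau'\\&\ge V(r)+\langle\zeta,r'-r\rangle+\langle\zeta',y-r'\rangle-\tau-\tau'\\&=V(r)+\langle\zeta',y-r\rangle-(B-\tau-\tau').\end{aligned}$$
Thus $\zeta'\in\partial_BV(r)$.

Finally, let $m=(r+r')/2$. Adding the two defining inequalities at $y=m$ gives
$$2V(m)\ge V(r)+V(r')-B/2.$$
Joint convexity of $G-\frac\lambda2|v|^2$ gives
$$2V(m)\le V(r)+V(r')-\tfrac\lambda4|\pi(r)-\pi(r')|^2.$$
Comparing these bounds proves the last claim. ∎

We also use a standard covering fact.

**Lemma 2 (Covering).** *Suppose that a Borel set $E\subset\mathbb R$ is covered by bounded open intervals, and that every finite disjoint subfamily has total length at most $m$. Then $E$ has measure at most $2m$.*

*Proof.* Take a minimal finite subcover of a compact subset of $E$, ordered by left endpoint. Its odd-numbered intervals are disjoint, and so are its even-numbered intervals. The claim follows by inner regularity. ∎

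### B. Existence of Fixed Points

**Theorem 1 (Existence of a stable control).** *Every seed has a stable control, and one can choose such a control $v(s)$ as a Borel function of $s$.*

*Proof.* Lemma 1 with $\tau=\tau'=0$ gives
$$\lambda|\pi(r)-\pi(r')|^2\le2\sum_t\Lambda_t|r_t-r_t'|.$$
Thus $\mathcal A_s$ is continuous, and Brouwer's theorem applies, as in [1]. The function $|\mathcal A_s(u)-u|$ is Borel in $s$ and continuous in $u$ on the compact set $U$. Every such function has a Borel minimizer [15, Theorem 18.19]. ∎

We fix this choice and write $r(s)=\rho(v(s),s)$, so that $v(s)=\pi(r(s))$.

### C. Failure of the Equal Split

**Theorem 2 (Oscillation under arbitrarily weak dependence).** *For every $\epsilon\in(0,1]$, there is a scalar linear-quadratic system with $T=2$ that has the following properties.*

- *Assumptions 1 and 2 hold with $\lambda=1$, $\gamma=0$ and $L_t=11$. The gradient of $L$ is $3$-Lipschitz in $w$, and all quantiles are $\epsilon$-Lipschitz in $u$.*
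- *Suppose that the levels satisfy $|q_0-q_1|\le\epsilon^2/110$. Started at the noise-free optimum, as in [1], the iterates of I-IRPC alternate in sign and satisfy $|u_i|\ge\epsilon/11$.*

*In particular, the equal split fails to converge for every $p\in(0,1)$.*

*Proof.* Let $b=\epsilon/10$, $x(0)=0$ and $x(t+1)=x(t)+bu(t)+w(t)$. Require $u(0)=0$, and write $u=u(1)\in[-1,1]$. The cost
$$\tfrac12x(2)^2-x(2)+\sum_{t=0}^1\big(2x(t)+\tfrac12u(t)^2\big)$$
equals
$$L(w,u)=\tfrac12\big(bu+w(0)+w(1)\big)^2+w(0)-w(1)-bu+\tfrac12u^2.$$
Let $w(t)$ have a random sign and magnitude $\xi_t-\epsilon u(t)$, with $\xi_t$ uniform on $[3,4]$. The first claim follows directly, with $R=(4,5)$.

The radii induced by $u$ are $r_0=4-q_0$ and $r_1=4-q_1-\epsilon u$. Put
$$S=r_0+r_1\in[5,9],\qquad D=r_0-r_1=q_1-q_0+\epsilon u.$$
By convexity, a worst-case noise for a control $v$ is a vertex of $C(r)$. Omit the common term $-bv+\frac12v^2$. The vertices with equal signs give $\frac12(bv\pm S)^2\pm D$, and the larger of these is at least $S^2/2$. The other two vertices give $\frac12(bv\pm D)^2\pm S\le1+S<S^2/2$. Therefore
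$$g(r,v)=\tfrac12S^2+|bSv+D|+\tfrac12(1+b^2)v^2-bv.$$
Its minimizer is the projection of $-D/(bS)$ onto the interval
$$\Big[\frac{b(1-S)}{1+b^2},\ \frac{b(1+S)}{1+b^2}\Big].$$
This interval lies in $[-1,1]$ and contains $[-\epsilon/11,\epsilon/11]$.

Suppose that $|u|\ge\epsilon/11$. Then $D$ has the sign of $u$ and $|D|\ge9\epsilon^2/110$, so $|D|/(bS)\ge\epsilon/11$. The next iterate thus has the opposite sign and magnitude at least $\epsilon/11$. The noise-free optimum is $b/(1+b^2)>\epsilon/11$, which starts the induction. ∎

Hence, once alignment is dropped, no threshold on the ratio $\beta(\sum_t\epsilon_t^2)^{1/2}/\lambda$ used in [1] guarantees convergence.

### D. Convergence

**Theorem 3 (Convergence of I-IRPC for most seeds).** *For every $\theta\in(0,1)$, there is a Borel set $\mathcal G\subset[0,1]^T$ with*
$$\mathbb P(s\notin\mathcal G)\le\frac{512\,\kappa^2}{\theta^2}$$
*such that every $s\in\mathcal G$ has a unique stable control $u_{PS}$, and*
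$$|\pi(r')-u_{PS}|\le\theta\,\|r'-r(s)\|\qquad\text{for all }r'\in\mathcal R.\tag{4.1}$$
*Moreover, for every $s\in\mathcal G$ and every $u_0\in U$, I-IRPC satisfies*
$$|u_i-u_{PS}|\le\theta^i|u_0-u_{PS}|.$$

*Proof.* **Step 1: The critical scale.** Let $I_t(r,\tau)\subset[0,\Lambda_t]$ be the projection of $\partial_\tau V(r)$ onto coordinate $t$. It is a compact interval, and we denote its length by $\omega_t(r,\tau)$. Define
$$\Omega(r,\tau)=\sum_t\epsilon_t\omega_t(r,\tau),\qquad \tau^*(r)=\sup\big\{\tau>0:\Omega(r,\tau)>\theta\sqrt{\lambda\tau/2}\big\},$$
with $\sup\emptyset=0$. Since $\Omega$ is bounded, $\tau^*$ is finite.

The set $\{(\zeta,\tau):\zeta\in\partial_\tau V(r)\}$ is convex. Hence $\omega_t(r,\cdot)$ is concave, and so it is continuous on $(0,\infty)$. It follows that
$$\Omega(r,\tau)\le\theta\sqrt{\lambda\tau/2}\quad\text{for all positive }\tau\ge\tau^*(r),\tag{4.2}$$
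with equality at $\tau=\tau^*(r)$ if $\tau^*(r)>0$.

The map $(r,\tau)\mapsto\partial_\tau V(r)$ is bounded and has a closed graph, so $\omega_t$ is upper semicontinuous. The supremum defining $\tau^*$ can be taken over rational $\tau$. Both functions are therefore Borel. Set
$$\mathcal G=\{s:\tau^*(r(s))=0\}.$$

**Step 2: Contraction on $\mathcal G$.** Let $s\in\mathcal G$, $r=r(s)$ and $r'\in\mathcal R$. Apply Lemma 1 with $\tau=\tau'=0$. If $B=0$, then $\pi(r')=\pi(r)$. Otherwise, since $\zeta,\zeta'\in\partial_BV(r)$, inequality (4.2) gives
$$B=\langle\zeta'-\zeta,r'-r\rangle\le\Omega(r,B)\|r'-r\|\le\theta\sqrt{\lambda B/2}\,\|r'-r\|.$$
Thus $\sqrt{2B/\lambda}\le\theta\|r'-r\|$, which proves (4.1) with $u_{PS}=v(s)$. Taking $r'=\rho(u,s)$ yields
$$|\mathcal A_s(u)-u_{PS}|\le\theta|u-u_{PS}|.$$
Uniqueness and linear convergence follow.

**Step 3: Comparing two equilibria.** Let $s,s'\notin\mathcal G$ differ only in coordinate $t$, with $s_t<s_t'$. Write $v=v(s)$, $r=r(s)$, $\tau=\tau^*(r)$ and $I=I_t(r,\tau)$, and use primes for the same objects at $s'$. By Assumptions 3 and 4,
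$$r'-r=d\,e_t+\nu,\qquad\|\nu\|\le|v-v'|,\tag{4.3}$$
where
$$d=\rho_t(v,s_t')-\rho_t(v,s_t)\ge\sigma_t(s_t'-s_t).$$

Choose $\zeta\in\partial_\tau V(r)$ with $\zeta_t=\max I$, and $\zeta'\in\partial_{\tau'}V(r')$ with $\zeta_t'=\min I'$. Let $B$ be as in Lemma 1. Since $B\ge\tau>0$, inequality (4.2) applies at scale $B$. Together with Lemma 1, it gives
$$\langle\zeta'-\zeta,\nu\rangle\le\Omega(r,B)\,|v-v'|\le\theta\sqrt{\lambda B/2}\,\sqrt{2B/\lambda}\le B.$$
On the other hand, by definition,
$$B=2(\tau+\tau')+d(\zeta_t'-\zeta_t)+\langle\zeta'-\zeta,\nu\rangle.$$
Hence $d(\zeta_t-\zeta_t')\le2(\tau+\tau')$, and so
$$\max I-\min I'\le\frac{2(\tau+\tau')}{\sigma_t(s_t'-s_t)}.\tag{4.4}$$
The feedback term $\nu$ has dropped out. The intervals $I$ move almost monotonically with $s_t$, even though all $T$ equilibrium radii may change.

**Step 4: A tail bound.** Let $X_t(s)=0$ on $\mathcal G$. Off $\mathcal G$, let
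$$X_t(s)=\frac{\omega_t(r(s),\tau)}{\sqrt\tau},\qquad\tau=\tau^*(r(s)).$$
We claim that, for every $a>0$,
$$\mathbb P(X_t>a)\le\frac{64\Lambda_t}{\sigma_ta^2}.\tag{4.5}$$

Fix all coordinates of $s$ except $s_t$. Around each $s_t$ with $X_t(s)>a$, place an open interval of radius $8\omega/(\sigma_ta^2)$, where $\omega>0$ is the length of the corresponding $I$. Suppose that two of these intervals, with centers $s_t<s_t'$, are disjoint. Then
$$\sigma_t(s_t'-s_t)\ge\frac{8(\omega+\omega')}{a^2}.$$
Since $X_t>a$ at both centers, we also have $\tau+\tau'\le(\omega+\omega')^2/a^2$. Inequality (4.4) now gives
$$\max I-\omega/4\le\min I'+\omega'/4.$$
That is, the middle halves of $I$ and $I'$ have disjoint interiors.

All these middle halves lie in $[0,\Lambda_t]$. Any finite disjoint family of covering intervals therefore has $\sum\omega\le2\Lambda_t$, and total length at most $32\Lambda_t/(\sigma_ta^2)$. Lemma 2 and Fubini's theorem prove (4.5).

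**Step 5: Summing over time.** Let $P=\mathbb P(s\notin\mathcal G)$. Since $X_t$ vanishes on $\mathcal G$,
$$\mathbb EX_t\le\int_0^\infty\min\Big\{P,\frac{64\Lambda_t}{\sigma_ta^2}\Big\}\,da=16\sqrt{\frac{P\Lambda_t}{\sigma_t}}.$$
By the equality case of (4.2), we have $\sum_t\epsilon_tX_t=\theta\sqrt{\lambda/2}$ off $\mathcal G$. Taking expectations gives
$$\theta\sqrt{\lambda/2}\,P\le16\,\kappa\sqrt{\lambda P}.$$
Hence $P\le512\kappa^2/\theta^2$. ∎

### E. Sharpness of the Convergence Bound

With identical parameters at each step, $\kappa^2$ is proportional to $T^2\epsilon^2$. One might expect the failure probability to grow only linearly in $T$. The next result shows that both exponents are correct.

**Theorem 4 (Matching lower bound).** *Fix either rule of Section III-A, with $\sigma_t=1$ in the case of margins. For every $T\ge1$ and $\epsilon>0$, there is a time-varying affine system with convex cost and*
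$$\gamma=0,\qquad\lambda=L_t=\sigma_t=1,\qquad\epsilon_t=\epsilon,\qquad\kappa=T\epsilon,$$
*that has at least two stable controls with probability at least*
$$\frac1{2e}\Big(1-e^{-\kappa^2/8192}\Big).$$

*Proof.* We use the Gilbert–Varshamov construction. Take a maximal family $z_1,\dots,z_M\in\{-1,1\}^T$ with pairwise Hamming distances at least $T/4$. The open Hamming balls of radius $T/4$ about these points cover the cube. By Hoeffding's inequality, each contains a fraction at most $e^{-T/8}$ of it. Thus $M\ge e^{T/8}$, and in particular $M\ge2$. Put $c_{jt}=(3+z_{jt})/4\in\{1/2,1\}$, so that
$$\langle c_j-c_k,z_j\rangle\ge T/8\qquad(j\ne k).\tag{4.6}$$

Let $a=T\epsilon/32$. The state lies in $\mathbb R^M$, and the only input is $u=u(0)\in[0,a]^M$. For offsets $b_j$ chosen below, the dynamics are
$$x_j(1)=\frac{b_j-au_j}{c_{j0}}+w_j(0),\qquad x_j(t+1)=\frac{c_{j,t-1}}{c_{jt}}x_j(t)+w_j(t)\quad(t\ge1).$$
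The cost $\max_jc_{j,T-1}x_j(T)+\frac12|u|^2$ equals
$$L(w,u)=\max_j\Big\{\sum_tc_{jt}w_j(t)+b_j-au_j\Big\}+\tfrac12|u|^2.$$
Consequently,
$$g(r,u)=\max_j\{\langle c_j,r\rangle+b_j-au_j\}+\tfrac12|u|^2.$$
The $j$th branch of $g$ is minimized at $ae_j$. Hence $\pi(r)=ae_j$ whenever that branch is active at $ae_j$, that is, whenever
$$\langle c_j-c_k,r\rangle+b_j-b_k\ge a^2\qquad\text{for all }k\ne j.\tag{4.7}$$

Let $m_t(u)=\max\{u_j:z_{jt}=1\}$, with $\max\emptyset=0$. Let $|w(t)|=\xi_t+\epsilon m_t(u)$, where $\xi_t$ is uniform on $[0,T/(\eta p)]$. Under either rule,
$$\rho_t(u,s_t)=\bar r+s_t+\epsilon m_t(u),\qquad \bar r=\frac{T-p}{\eta p}.$$
The assumptions therefore hold with the stated constants.

For numbers $E_j$, put
$$b_j=E_j-(\bar r+\epsilon a/2)\sum_tc_{jt},\qquad Y_j=\langle c_j,s\rangle+E_j.$$
We have $m_t(ae_j)=a(1+z_{jt})/2$. At $r=\rho(ae_j,s)$, the left side of (4.7) is thus
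$$Y_j-Y_k+\tfrac{\epsilon a}2\langle c_j-c_k,z_j\rangle\ge Y_j-Y_k+2a^2,$$
by (4.6). So $ae_j$ is stable whenever $Y_j\ge\max_kY_k-a^2$. It remains to choose the $E_j$ so that the two largest $Y_j$ are often within $a^2$ of each other.

Draw the $E_j$ independently from the exponential law with mean $\mu=T/\log M\le8$, and fix $s$. Each $E_j$ exceeds $T$ with probability $1/M$. Exactly two of them do so with probability
$$\tfrac12(1-1/M)^{M-1}\ge\frac1{2e}.$$
Let $Z_j=\max_{k\ne j}Y_k$. The disjoint events $\{T\le Z_j<Y_j\}$ therefore have total probability at least $1/(2e)$.

Since $\langle c_j,s\rangle\le T$, memorylessness shows that $Y_j-Z_j$ is exponential with mean $\mu$, conditionally on the $j$th event. Hence the top two values are within $a^2$ with probability at least $(1-e^{-a^2/8})/(2e)$. Averaging over $s$ shows that some fixed choice of the $E_j$ attains this bound. Finally, $a^2/8=\kappa^2/8192$. ∎

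Rescaling $w$, $u$ and $L$ leaves $\kappa$ unchanged. Thus, for $\gamma=0$ and parameters independent of $t$, the worst-case probability that global convergence to a unique stable control fails is
$$\Theta\Big(\min\Big\{1,\ \frac{T^2\epsilon_t^2L_t}{\lambda\sigma_t}\Big\}\Big),$$
with universal constants.

### F. Relating Stable and Optimal Controls

The proximity argument of [1], [2] does not need alignment. We record it in order to measure the cost of the perturbation. Let $\ell=\sum_tL_t\epsilon_t$.

**Theorem 5 (Near-optimality).** *For every seed and every stable control,*
$$|u_{PS}-u_{PO}|\le\frac{2\ell}\lambda,\qquad H_s(u_{PS})\le\min_UH_s+\frac{\ell^2}{2\lambda}.$$
*With random margins, we also have $\min_UH_s\le\min_UH_0+\sum_tL_t\sigma_t$.*

*Proof.* The function $g$ is $L_t$-Lipschitz in $r_t$ and $\lambda$-strongly convex in the control. For $u\in U$ and $d=|u-u_{PS}|$, this gives
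$$H_s(u)\ge g(\rho(u_{PS},s),u)-\ell d\ge H_s(u_{PS})+\tfrac\lambda2d^2-\ell d.$$
Taking $u=u_{PO}$ proves the first two bounds. The last follows from $0\le\rho_t(u,s_t)-\rho_t(u,0)\le\sigma_t$. ∎

A seed on which the iteration fails to converge can be detected and discarded.

**Corollary 1 (Almost sure convergence).** *Use random margins with*
$$\sigma_t=\sigma:=\frac{4096}\lambda\Big(\sum_k\epsilon_k\sqrt{\Lambda_k}\Big)^2,$$
*and suppose that the resulting radii lie in $\mathcal R$. Whenever $|u_{i+1}-u_i|>2^{1-i}\operatorname{diam}U$, draw a new seed and reset $i$ to $0$. Then at most two seeds are drawn in expectation. Almost surely, the final run converges linearly to a stable control satisfying*
$$H_s(u_{PS})\le\min_UH_0+\frac{\ell^2}{2\lambda}+\sigma\sum_tL_t.$$

*Proof.* Here $\kappa^2=1/4096$. By Theorem 3 with $\theta=1/2$, each seed lies in $\mathcal G$ with probability at least $1/2$, and such a seed never triggers a restart. A run with no restart has geometrically summable steps. It converges to a fixed point of the continuous map $\mathcal A_s$, and Theorem 5 applies. ∎

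Both error terms are quadratic in the sensitivities. If Assumptions 1 and 2 hold for all $w$ with $\gamma=0$, the box $\mathcal R$ can be arbitrarily large. Corollary 1 then needs no smallness condition on the $\epsilon_t$.

### G. Finite Sample Results

The finite-sample theorem of [1] assumes a continuously differentiable density with a positive, nondecreasing hazard rate. Such conditions convert errors in the level into errors in the radius. For a random seed, this conversion follows from Assumptions 1–4 alone.

**Lemma 3 (Regularity of the quantiles at equilibrium).** *Let $\theta\le1/3$, $\delta\in(0,1)$ and $K_t=16TR_t/\delta$. Outside a set of probability at most $\delta$, every $s\in\mathcal G$ satisfies*
$$|\rho_t(u_{PS},y)-\rho_t(u_{PS},s_t)|\le K_t|y-s_t|\quad\text{for all }t\text{ and }y\in[0,1].\tag{4.8}$$

*Proof.* Let $s,s'\in\mathcal G$ differ only in coordinate $t$, with $s_t<s_t'$. Write $v,v',r,r'$ as before. The decomposition (4.3) holds with $d=\rho_t(\bar v,s_t')-\rho_t(\bar v,s_t)$, for either $\bar v=v$ or $\bar v=v'$. By (4.1),
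$$|v-v'|\le\tfrac13\big(d/\epsilon_t+|v-v'|\big).$$
Thus $\epsilon_t|v-v'|\le d/2$, and
$$r_t'-r_t\ge\tfrac12\big(\rho_t(\bar v,s_t')-\rho_t(\bar v,s_t)\big),\qquad\bar v\in\{v,v'\}.\tag{4.9}$$

Fix $t$ and the other coordinates of $s$. Consider the values $s_t$ for which $s\in\mathcal G$ and (4.8) fails at time $t$. They form a Borel set, since monotonicity allows the witness $y$ to be rational. Cover each such value by the open interval of radius $|y-s_t|$ about it. Associate with it the segment $J$ between $r_t$ and $r_t+K_t(y-s_t)/4$. This segment lies between $r_t$ and $\rho_t(v,y)$, and hence in $[0,R_t]$.

Suppose that two covering intervals, with centers $s_t<s_t'$, are disjoint. If $y>s_t$, then $y\le s_t'$, and (4.9) gives $r_t'-r_t\ge K_t(y-s_t)/2$. So $J$ lies to the left of $(r_t+r_t')/2$. The same is immediate if $y<s_t$. Symmetrically, $J'$ lies to the right of this midpoint.

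The segments of a disjoint family therefore have disjoint interiors, and the family has total length at most $8R_t/K_t$. Lemma 2 bounds the exceptional measure by $16R_t/K_t=\delta/T$. Fubini's theorem and a union bound over $t$ finish the proof. ∎

**Theorem 6 (Convergence of E-IRPC).** *Use the random split, with $\theta$, $\delta$ and $K_t$ as in Lemma 3. Suppose that, for all $i\ge0$,*
$$\Delta_i:=\frac T{\eta p}\Bigg(\sqrt{\frac{\log(4T(i+1)^2/\delta)}{2N_i}}+\frac2{N_i}\Bigg)\le\frac\delta{2T}.$$
*Then, with probability at least $1-512\kappa^2/\theta^2-3\delta$, the stable control is unique and, for all $i$,*
$$|u_{i+1}-u_{PS}|\le\theta|u_i-u_{PS}|+\theta\Delta_i\max_t\frac{K_t}{\epsilon_t}.$$
*On this event, $u_i\to u_{PS}$ whenever $N_i/\log i\to\infty$.*

*Proof.* Condition on $s$ and $u_i$, and fix $t$. Let $k=\lceil(N_i+1)(1-q_t)\rceil$. The bound on $\Delta_i$ implies $N_i\ge8T/p$. Since $q_t\ge p/(2T)$, we have $k\le N_i$. Also,
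$$|k/N_i-(1-q_t)|\le2/N_i.$$

By the quantile transform, the selected order statistic can be written as $Q_t(u_i,1-\xi_{(k)})$, where $\xi_{(k)}$ is the $k$th smallest of $N_i$ independent uniform variables. The Dvoretzky–Kiefer–Wolfowitz inequality [16] says that their empirical distribution function has uniform error above $z$ with probability at most $2e^{-2N_iz^2}$. Hence
$$|1-\xi_{(k)}-q_t|\le\eta p\,\Delta_i/T,$$
except with probability $\delta/(2T(i+1)^2)$. Summed over $i$ and $t$, these probabilities are less than $\delta$.

With probability at least $1-\delta$, every $s_t$ lies in $[\delta/(2T),1-\delta/(2T)]$. On both events, $\hat r_t=\rho_t(u_i,y_t)$ for some $y_t\in[0,1]$ with $|y_t-s_t|\le\Delta_i$. If also $s\in\mathcal G$ and (4.8) holds, then
$$|\hat r_t-r_t(s)|\le\epsilon_t|u_i-u_{PS}|+K_t\Delta_i.$$
Applying (4.1) proves the recursion. The last claim follows because $\Delta_i\to0$. ∎

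In summary, Theorem 2 shows that alignment cannot simply be removed under the equal split. Theorems 3 and 4 determine, up to constants, how often convergence fails once the levels are perturbed. Theorem 5 bounds the loss of the limit, and Theorem 6 extends convergence to sampled confidence sets.

## V. Conclusion

Under weak decision dependence, iterative refinement converges without alignment for most confidence levels, although the equal split can be an exception. The worst-case fraction of exceptional levels is of order $T^2\epsilon^2$. Unlike the guarantee of [1] under alignment, ours is probabilistic, and Theorem 4 shows that some exceptional levels are unavoidable.

We have not optimized the numerical constants. The lower bound uses a state dimension exponential in $T$, and it remains open whether systems of fixed dimension allow a better dependence on the horizon.
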